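# A direct proof of Shih–Tan's generalization of Ky Fan's minimax inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shih and Tan extended Ky Fan's minimax inequality to two functions $\varphi\leqslant\psi$ on a closed convex subset of a Hausdorff topological vector space. They assume a convexity condition on $\psi$, and require $\varphi$ to be coercive, to be lower semicontinuous in its second variable on finite-dimensional sections, and to satisfy a limit condition along segments. Their theorem is proved here, with unchanged hypotheses, by two finite coverings and an application of Brouwer's theorem to a single polytope. The proof uses no intersection theorem for KKM-maps and no family of finite-dimensional approximate solutions.

*2020 Mathematics Subject Classification.* Primary 49J35; Secondary 47H10, 52A07.

*Key words and phrases.* Minimax inequality, topological vector space, polytope, partition of unity, fixed point.

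## 1. Introduction

The prototype of the results considered here is the following theorem of Fan [7].

[KY FAN'S MINIMAX INEQUALITY]. *Suppose that $X$ is a non-empty compact convex subset of a Hausdorff topological vector space, and that $\varphi\colon X\times X\to\mathbb R$ is quasi-concave in its first variable and lower semicontinuous in its second. Then*
$$\min_{y\in X}\sup_{x\in X}\varphi(x,y)\leqslant\sup_{x\in X}\varphi(x,x).$$

Brézis, Nirenberg and Stampacchia [1] weakened both the compactness and the semicontinuity assumptions, and Yen [13] treated a pair of functions. Shih and Tan [12], Theorem 1, combined the two extensions in the result stated as Theorem 1 below.

Their proof rests on a chain of three intersection theorems. The theorem of Knaster, Kuratowski and Mazurkiewicz (KKM) [10] gives Fan's lemma [6]. Fan's lemma solves the problem on every finite-dimensional section, and passage to a cluster point of these solutions gives the lemma of [1]. The hypotheses of that lemma are then verified for a set-valued map built from $\varphi$. The later extensions of Chowdhury and Tan [4] and Kalmoun [8] also go through refined KKM lemmas. Kanzow and Steck [9], Proposition 4.1, refer to the argument of [1] for a sequential version.

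In this note we use compactness first, before solving any finite-dimensional problem. If there is no solution, then finitely many segments and one further point suffice to rule out every candidate. Their convex hull is a polytope, and Brouwer's theorem on that polytope finishes the proof. This removes the three intersection theorems, the verification of their hypotheses, and the family of approximate solutions.

Both steps have precedents. The first is the open-covering counterpart of the compactness argument in [1]. The second is the partition of unity argument of Browder [3]. Its form with distance functions appears in Cotrina and Svensson [5], Proposition 3.1, who follow Nessah and Tian [11]. The contribution here is the direct reduction to one polytope, which makes Browder's argument applicable under the weak continuity hypotheses of Theorem 1.

## 2. Minimax inequalities

We write $[x,y]$ for the segment $\{tx+(1-t)y: 0\leqslant t\leqslant1\}$ and $\operatorname{conv}A$ for the convex hull of $A$. A *polytope* is the convex hull of a non-empty finite set.

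THEOREM 1 (Shih–Tan). *Suppose that $E$ is a Hausdorff topological vector space, that $X\subset E$ is non-empty, closed and convex, and that $\varphi,\psi\colon X\times X\to\mathbb R$ satisfy:*

(a) *$\varphi\leqslant\psi$ on $X\times X$.*

(b) *$\varphi(x,\cdot)$ is lower semicontinuous on $X\cap L$ for every $x\in X$ and every finite-dimensional subspace $L$ of $E$.*

(c) *$\{x\in X:\psi(x,y)>0\}$ is convex for every $y\in X$.*

(d) *If $x,y\in X$, and a net $(y_\alpha)$ in $X$ converges to $y$ and satisfies $\varphi(u,y_\alpha)\leqslant0$ for all $\alpha$ and all $u\in[x,y]$, then $\varphi(x,y)\leqslant0$.*

(e) *For some compact set $K\subset E$ and some $x_0\in X\cap K$, the function $\varphi(x_0,\cdot)$ is strictly positive on $X\setminus K$.*

*Then $\psi(\hat x,\hat x)>0$ for some $\hat x\in X$, or some $\hat y\in X\cap K$ satisfies $\varphi(x,\hat y)\leqslant0$ for all $x\in X$.*

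Apart from elementary topology, the proof uses only the following classical result [2].

[BROUWER'S FIXED POINT THEOREM]. *Every continuous map of a non-empty compact convex subset of a finite-dimensional Euclidean space into itself has a fixed point.*

**Proof of Theorem 1.** Say that $x$ *beats* $y$ if $\varphi(x,y)>0$. Suppose that the second alternative fails, so that each $y\in X\cap K$ is beaten by some $x_y\in X$.

(i) Each $y\in X\cap K$ has an open neighbourhood $U_y$ in $X$ such that every point of $U_y$ is beaten by some point of $[x_y,y]$. Otherwise, choosing from each neighbourhood of $y$ a point beaten by no point of $[x_y,y]$ would give a net converging to $y$, and (d) would yield $\varphi(x_y,y)\leqslant0$.

As $X$ is closed, $X\cap K$ is compact, so it is covered by finitely many sets $U_{y_1},\dots,U_{y_n}$. The polytope
$$P=\operatorname{conv}\{x_0,\;x_{y_1},y_1,\;\dots,\;x_{y_n},y_n\}\subset X$$
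contains all the segments $[x_{y_i},y_i]$. It also contains $x_0$, which beats every point of $X\setminus K$ by (e). Hence

$$(*)\qquad\text{every point of }X\text{ is beaten by some point of }P.$$

(ii) The span of $P$ is finite-dimensional and Hausdorff, so its topology is Euclidean and $P$ is compact. The sets
$$V(u)=\{z\in P:\varphi(u,z)>0\},\qquad u\in P,$$
are open in $P$ by (b) and cover $P$ by $(*)$. Choose a finite subcover $V(u_1),\dots,V(u_m)$. Let $d_j(z)$ be the Euclidean distance from $z\in P$ to $P\setminus V(u_j)$, with $d_j\equiv1$ if that set is empty. Then $d_j$ is continuous and is positive exactly on $V(u_j)$. Thus
$$f(z)=\frac{\sum_{j=1}^m d_j(z)\,u_j}{\sum_{j=1}^m d_j(z)}$$
defines a continuous map of $P$ into itself.

By Brouwer's theorem, $f(\hat x)=\hat x$ for some $\hat x\in P$. So $\hat x$ is a convex combination of those $u_j$ for which $d_j(\hat x)>0$. By (a), each of them satisfies $\psi(u_j,\hat x)\geqslant\varphi(u_j,\hat x)>0$. Now (c) gives $\psi(\hat x,\hat x)>0$. □

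Each of (a)–(e) is used once, and (d) and (e) serve only to obtain $(*)$. The closedness of $X$ can be replaced by the compactness of $X\cap K$. The Hausdorff assumption can be omitted: in (ii), give the span of $P$ its Euclidean topology, which is always at least as fine as the topology induced by $E$.

Browder's argument by itself requires each point to have a neighbourhood beaten throughout by a *single* point. The segments in (i) cannot be replaced by single points, as the following example shows. Let $X=K$ be the closed unit ball of real $\ell^2$ with the weak topology, let $g$ be a linear functional on $\ell^2$ that is not norm continuous, and put
$$\varphi(x,y)=\|x-y\|\cdot\bigl|\,g(y)-\|x\|^2\bigr|,\qquad\psi=\varphi+1.$$
Conditions (a), (b), (c) and (e) are immediate. For each $z\in X$, the function $\varphi(\cdot,z)$ has at most three zeros on any non-degenerate segment. Hence every point is beaten, and (d) is vacuous for $x\neq y$. For $x=y$, (d) holds because $\varphi(y,y)=0$. However, the level sets of $g$ are norm dense, so each $\varphi(x,\cdot)$ vanishes on a dense subset of $X$. No point therefore beats all of a non-empty open subset of $X$.

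As in [12], a change of level turns Theorem 1 into an inequality.

THEOREM 2. *Let $E$ and $X$ be as in Theorem 1, and let $\varphi_1,\varphi_2\colon X\times X\to\mathbb R$. Suppose that $\lambda=\sup_{x\in X}\varphi_2(x,x)$ is finite, and that $\varphi=\varphi_1-\lambda$ and $\psi=\varphi_2-\lambda$ satisfy* (a)–(e) *with a compact set $K$. Then*
$$\inf_{y\in X\cap K}\,\sup_{x\in X}\varphi_1(x,y)\leqslant\sup_{x\in X}\varphi_2(x,x).$$

**Proof.** Since $\psi(x,x)\leqslant0$ for every $x\in X$, the second alternative of Theorem 1 holds. □

Taking $K=X$ and $\varphi_1=\varphi_2$ recovers Ky Fan's inequality. In [12], Theorem 2, conditions (c) and (d) are printed at level $0$ for $\varphi_2$ and $\varphi_1$, whereas the proof there uses level $\lambda$, as above. The distinction matters: on $X=K=[0,1]$, the functions $\varphi_1=\varphi_2=1+|x-y|$ satisfy the printed conditions, but the left side of the inequality is $3/2$ and the right side is $1$.

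## 3. Fixed point theorems

We finish by recalling the standard derivation of Brouwer's theorem from a minimax inequality. Let $X\subset\mathbb R^n$ be non-empty, compact and convex, and let $f\colon X\to X$ be continuous. The functions
$$\varphi(x,y)=\psi(x,y)=\langle y-f(y),\,y-x\rangle$$
satisfy (a)–(e) with $K=X$ and vanish on the diagonal. Theorem 1 therefore gives $\hat y\in X$ with $\varphi(x,\hat y)\leqslant0$ for all $x\in X$. The choice $x=f(\hat y)$ yields $\|\hat y-f(\hat y)\|^2\leqslant0$, so $f(\hat y)=\hat y$.

Thus the one theorem cited in our proof already follows from the finite-dimensional, compact, continuous case of Theorem 1, and any proof of Theorem 1 must use or establish a result of that strength. The passage to infinite dimensions and to non-compact $X$ is carried out entirely in step (i).
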